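# Egalitarian Sequences of Committees for Few Agents: W[2]-Hardness and Depth-Three Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An egalitarian committee sequence maximizes the smallest total utility among $n$ agents. Böhm, Bredereck, and Fluschnik proved that, for unary utilities, finding one is W[1]-hard with respect to $n$. We prove that it is W[2]-hard, even if one candidate is elected per level and the utilities do not depend on the level. Under the same restrictions, it is at least as hard as miniaturized satisfiability of depth-three formulas, a problem between W[2] and W[3]. Unless $\mathrm{W}[2]=\mathrm{FPT}$, it has no $f(n)\,u_{\max}^{o(n)}\,|I|^{O(1)}$-time algorithm, where $u_{\max}$ is the largest utility, $f$ is computable, and $o(n)$ is effective. Finally, consider binary-encoded utilities and any fixed $n\ge2$. We show that lowering the exponent $n-1$ of the standard dynamic program would give, for some $\delta>0$, a $2^{(1-\delta)N}M^{O(\log N)}$-time satisfiability algorithm for depth-three formulas with $N$ variables and size $M$.

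## 1 Prologue

Small groups often take many decisions together. A household picks a dinner every evening, and a reading group picks a book from each of many genres. No single choice needs to please everybody, as long as nobody is badly off in total. One may hope that such a fair outcome is easy to compute when the group is small.

We study this question in the model of Böhm, Bredereck, and Fluschnik [4].

**Definition 1.** An *election* has a set $A$ of $n$ agents and $\tau$ levels. Level $t$ comes with a candidate set $C_t$, a committee size $k_t\le|C_t|$, and utilities $u_t\colon A\times C_t\to\mathbb N_0$. A *committee sequence* selects a set $X_t\subseteq C_t$ of size $k_t$ for every $t$. It gives agent $a$ the *score* $\sum_t\sum_{c\in X_t}u_t(a,c)$.

The egalitarian rule $\mathcal R_{\rm A}$ returns the sequences that maximize the smallest score. We call these sequences *winning* and denote their smallest score by $\mathrm{opt}$.

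**Example 1.** Three friends choose one activity on each of three days. The activities carry labels from $\{-1,0,1\}$.

| | Fri $-1$ | Fri $1$ | Sat $0$ | Sat $1$ | Sun $-1$ | Sun $0$ | Sun $1$ |
|---|---|---|---|---|---|---|---|
| Ada | 1 | 3 | 2 | 3 | 4 | 2 | 0 |
| Kim | 3 | 3 | 2 | 3 | 0 | 2 | 0 |
| Lou | 2 | 0 | 2 | 0 | 2 | 2 | 6 |

Every column sums to 6, so the smallest score is 6 only if all scores are 6. If the chosen labels are $v_1,v_2,z$, then Ada gets $6+v_1+v_2-2z$ and Kim gets $6+v_1^2+v_2^2-2z^2$. Both get 6 exactly if $(v_1-z)^2+(v_2-z)^2=0$. Thus, the only winning plan takes label 1 on every day. The same three agents could enforce agreement among any number of days. ◁

**Our Contributions.** The main theorem of [4] has three parts. Finding a winning sequence is NP-hard for two agents with binary-encoded utilities, W[1]-hard with respect to $n$ for unary utilities, and NP-hard for a single level. Our main result strengthens the second part. We also prove a quantitative form of the first part. We do not improve the third.

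All our lower bounds hold with $k_t=1$ on every level.

- For unary utilities, the problem is W[2]-hard with respect to $n$ (Theorem 1(a)). Hence its decision version is not in W[1], unless $\mathrm W[1]=\mathrm W[2]$.
- It is even hard for Mini Depth-3 SAT (Theorem 1(b)), a W[2]-hard problem defined in Section 2. We know of no proof that this problem is in W[2].
- An extra factor $u_{\max}^{o(n)}$ in the running time, with effective $o(n)$, has the same consequences as fixed-parameter tractability (Theorem 1(c)).
- For binary-encoded utilities and every fixed $n\ge2$, the exponent $n-1$ of dynamic programming is optimal under the assumption in the last row of Table 1 (Theorem 2).

*Table 1: Excluded running times and sufficient assumptions. The encoding length of the election is $|I|$.*

| Excluded running time | From earlier work | This paper |
|---|---|---|
| $f(n)\,\lvert I\rvert^{O(1)}$, unary | $\mathrm W[1]\ne\mathrm{FPT}$ [4] | $\mathrm W[2]\ne\mathrm{FPT}$, or just Mini Depth-3 SAT $\notin\mathrm{FPT}$ |
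| $f(n)\,u_{\max}^{o(n)}\lvert I\rvert^{O(1)}$, unary | $\mathrm W[1]\ne\mathrm{FPT}$, by known techniques [2, 9] | as above |
| $(\mathrm{opt}+1)^{n-1-\varepsilon}\lvert I\rvert^{O(1)}$, binary, fixed $n$ | SETH, via [5] | for no $\delta>0$ is depth-three satisfiability decidable in $2^{(1-\delta)N}M^{O(\log N)}$ time |

**Related Work.** Deltl, Fluschnik, and Bredereck [7] showed that the problem is fixed-parameter tractable in $n$ when each agent nominates at most one candidate per level. The W[1]-hardness proof for general utilities [4] starts from Unary Bin Packing [10]. Unary multidimensional Subset Sum is likewise W[1]-hard in the dimension [9]. It is W[1]-complete if the nonzero entries within each vector are equal [16]. It is also known that solving Subset Sum with target $T$ in time $T^{o(1)}$ times a polynomial would imply $\mathrm W[1]=\mathrm{FPT}$ (see [17]). To the best of our knowledge, no hardness above W[1] was known for our problem with unary utilities and parameter $n$.

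Bringmann, Dürr, and Węgrzycki [5] proved tight bounds for Bin Packing under the Exponential Time Hypothesis (ETH). Building on [1], they also proved tight bounds for vector Subset Sum under its strong form (SETH). These bounds transfer to elections. However, refutations of ETH, and hence of SETH, were announced in late 2026. They are not known to affect $\mathrm W[1]\neq\mathrm{FPT}$ or the hypotheses on formulas of unbounded clause width [11, 12]. We use neither ETH nor SETH.

Several of our tools have a history. Forcing equality through sums of squares goes back to Behrend [3] and is used for Subset Sum in [1, 2]. Trading large numbers for additional dimensions also appears in [2]. Chinese remaindering was used for orthogonality tests by Williams [15] and Chen [6]. Theorem 1(b) relies on a recent embedding of Saha, Xu, and Ye [13], and the last step of Theorem 2 adapts the width reduction of Schuler [14]. Our contribution is to let each level check an arbitrarily long disjunction of linear systems, using a number of agents that depends only on the number of unknowns.

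## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and logarithms are binary. Utilities are *level-independent* if all $u_t$ are restrictions of one function $u$. The problem Egalitarian Score asks, for an election and an integer $\theta$, whether $\mathrm{opt}\ge\theta$. Any winning sequence answers this question.

For parameterized complexity we follow Flum and Grohe [8]. Functions $f$ of a parameter are computable. The term $o(n)$ is *effective*: it is at most $n/\iota(n)$ for a computable, nondecreasing, unbounded function $\iota$. Hitting Set asks whether at most $k$ elements meet all sets of a given family. It is W[2]-complete with respect to $k$ [8].

A *term* is a conjunction of literals, a *clause* is a disjunction of terms, and a *depth-three formula* is a conjunction of clauses. We denote its number of variables by $N$ and its size (encoding length) by $M$, where $M\ge N\ge2$. CNF formulas are the special case in which each term is a single literal.

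Mini Depth-3 SAT is the satisfiability problem for depth-three formulas with parameter $p=\lceil N/\log M\rceil$. It belongs to $\mathrm M[3]\subseteq\mathrm W[3]$ [8, Chapter 16]. It is W[2]-hard, as one sees by writing the $k$ elements of a hitting set in binary. The following padding argument is standard.

**Observation 1.** *If Mini Depth-3 SAT is in FPT, then there is a constant $c$ such that, for every $\varepsilon>0$, depth-three satisfiability is decidable in $O(2^{\varepsilon N}M^c)$ time.*

*Proof.* Take an $f(p)M^c$-time algorithm with $c\geq 1$, and fix an integer $p\ge c/\varepsilon$. Repeat a clause until the size is at least $2^{N/p}$. The parameter is then at most $p$, and the size is $O(M+2^{N/p})$. ∎

## 3 Central Construction

All our reductions end with the following two steps.

**Zero Sums.** A *selection* from nonempty finite lists $L_1,\dots,L_\tau\subseteq\mathbb Z^d$ picks one vector from each list. It is *zero-sum* if these vectors add up to $0$.

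**Lemma 1.** *Let all entries in $L_1,\dots,L_\tau\subseteq\mathbb Z^d$ have absolute value at most an integer $\Delta\ge1$. There is an election with $n=d+1$ agents, $C_t=L_t$, $k_t=1$, and level-independent utilities of at most $2d\Delta$, such that $\mathrm{opt}\le\tau d\Delta$. Equality holds if and only if a zero-sum selection exists.*

*Proof.* For a candidate $v\in\mathbb Z^d$, set
$$u(a_i,v)=d\Delta+v_i\quad(i\in[d]),\qquad u(a_n,v)=d\Delta-\sum_{i=1}^dv_i .$$
These utilities lie between $0$ and $2d\Delta$, and their average is $d\Delta$. So every committee sequence has average score $\tau d\Delta$. The smallest score reaches the average exactly if all scores equal it. This happens exactly if the chosen vectors sum to zero. ∎

**Sums of Squares.** Our intermediate problem is the following.

> **Equation Hitting**
>
> **Input:** Positive integers $r,B,H$ and families $F_1,\dots,F_q$ of linear systems in the unknowns $Y=(Y_1,\dots,Y_r)$. Each system has at most $r$ equations $\langle a,Y\rangle=z$, where $a\in\{0,\dots,H\}^r$ and $z\in\{0,\dots,rHB\}$.
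>
> **Question:** Is there a point $y\in\{0,\dots,B\}^r$ that solves at least one system from every family?

We assume that $q\ge1$ and that no family is empty, since the answer is trivial otherwise. We identify an integer polynomial of degree at most two in $Y$ with its vector of $\binom{r+2}2$ coefficients.

**Lemma 2.** *Consider an instance of Equation Hitting with $s$ systems in total, and let $W=qrH^2$. There are $\tau=q+\binom{r+1}2$ lists of integer polynomials of degree at most two such that:*

1. *A zero-sum selection exists if and only if the instance is a yes-instance.*
2. *Every coefficient of a degree-$e$ monomial has absolute value at most $2r^2WB^{2-e}$.*
3. *The lists contain at most $s+O(r^2WB)$ polynomials, each computable in time polynomial in $r$ and $\log(WB)$.*

*Proof.* We use three kinds of lists.

- For each family $F_j$, a *family list* contains, for every system $S\in F_j$, the polynomial
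$$\sum_{(a,z)\in S}(\langle a,Y\rangle-z)^2 .$$
- For each pair $i<i'$ in $[r]$, a *mixing list* contains $\lambda(Y_i-Y_{i'}-z)^2$ for all integers $0\le\lambda\le W$ and $|z|\le B$.
- For each $i\in[r]$, a *closing list* contains $-\lambda(Y_i-z)^2$ for all integers $0\le\lambda\le rW$ and $0\le z\le B$.

Claim 3 is immediate. In a family list, the quadratic, linear, and constant coefficients are bounded in absolute value by $2rH^2$, $2r^2H^2B$, and $r^3H^2B^2$. In the other lists, they are bounded by $2rW$, $2rWB$, and $rWB^2$. This gives Claim 2. It remains to prove Claim 1.

($\Rightarrow$) Take a zero-sum selection. Let $y_i$ be the value $z$ of the polynomial chosen from the $i$-th closing list, taking any admissible $z$ if $\lambda=0$. Evaluate all chosen polynomials at $y=(y_1,\dots,y_r)$. Those from closing lists vanish, all others are nonnegative, and the total is zero. Hence all of them vanish. So $y$ solves the system chosen from each family.

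($\Leftarrow$) Let $y$ be a solution. From each family list, choose the polynomial of a system solved by $y$, and put $D=Y-y$. The chosen polynomials sum to $D^{\mathsf T}QD$, where $Q=\sum aa^{\mathsf T}$ is summed over the at most $qr$ equations involved. All entries of $Q$ lie in $\{0,\dots,W\}$.

From the mixing list for $i<i'$, choose $\lambda=Q_{ii'}$ and $z=y_i-y_{i'}$. Since $Q$ is symmetric, the sum so far is
$$D^{\mathsf T}QD+\sum_{i<i'}Q_{ii'}(D_i-D_{i'})^2=\sum_{i=1}^r\Big(\sum_{i'=1}^rQ_{ii'}\Big)D_i^2 .$$
Choosing $\lambda=\sum_{i'}Q_{ii'}\le rW$ and $z=y_i$ from the $i$-th closing list cancels the $i$-th summand. ∎

## 4 The Number of Agents as Parameter

**Theorem 1.** *The following hold for elections with unary, level-independent utilities and $k_t=1$ on every level.*

*(a) Egalitarian Score is W[2]-hard with respect to the number $n$ of agents.*

*(b) Mini Depth-3 SAT has an fpt-reduction to Egalitarian Score with parameter $n$.*

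*(c) Suppose that a winning sequence can be found in $f(n)\,u_{\max}^{o(n)}\,|I|^{O(1)}$ time, with computable $f$ and effective $o(n)$. Then $\mathrm W[2]=\mathrm{FPT}$ and Mini Depth-3 SAT is in FPT. In particular, depth-three satisfiability is then decidable in $2^{\varepsilon N}M^{O(1)}$ time for every $\varepsilon>0$.*

We prove the three parts in turn.

**Hitting Sets.** The first part needs only the central construction.

*Proof of Theorem 1(a).* Let nonempty sets $S_1,\dots,S_q\subseteq\{0,\dots,B\}$ and $k\geq1$ form an instance of Hitting Set with universe $\{0,\dots,B\}$, where $B\ge1$. Set $r=k$ and $H=1$. Let $F_j$ consist of the one-equation systems $Y_i=v$ for $i\in[k]$ and $v\in S_j$. A point $y$ solves a system of $F_j$ exactly if $\{y_1,\dots,y_k\}$ meets $S_j$. So the two instances are equivalent.

Lemmas 2 and 1 yield an equivalent instance of Egalitarian Score with $\binom{k+2}2+1$ agents. The numbers of levels and candidates, as well as all utilities, are polynomial in $q$, $k$, and $B$. Hence the unary encoding can be written in time polynomial in these quantities. ∎

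Here the matrix $Q$ is diagonal. One can therefore drop the mixing lists and the mixed monomials, which leaves $2k+2$ agents.

**Depth-Three Formulas.** A term is true exactly if its set of literals is disjoint from the set of false literals. We express this disjointness by linear equations in few unknowns.

Let $\alpha,\beta\colon\{0,1\}^b\to\mathbb N_0^{\omega}$. For $x,x'\in(\{0,1\}^b)^\ell$, put
$$\mathrm{val}(x,x')=\sum_{i=1}^\ell\langle\alpha(x_i),\beta(x_i')\rangle .$$
Let $V$ be the set of values taken on orthogonal pairs, that is, pairs with $\sum_i\langle x_i,x_i'\rangle=0$. We call $(\alpha,\beta)$ an *$(\ell,b)$-code* if no non-orthogonal pair takes a value in $V$. Its *height* is the largest entry of $\alpha$ and $\beta$. We abbreviate $\Lambda=\ell^{\lceil\sqrt\ell\,\rceil}$.

**Lemma 3** (Saha, Xu, and Ye [13, Lemma 3.1]). *There are absolute positive integer constants $K$, $\omega$, and $\ell_0\ge2$ such that, for all $\ell\ge\ell_0$ and $b\ge1$, there is an $(\ell,b)$-code with values in $\mathbb N_0^\omega$ and height at most $\Lambda^{Kb}$.*

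We keep these constants from now on. Lemma 3 only asserts existence. To obtain an algorithm, we find a very short code by exhaustive search and extend it by Chinese remaindering, as in Chen's recursion [6].

**Lemma 4.** *Given $\ell\ge\ell_0$ and $b\ge1$, an $(\ell,b)$-code of height $\Lambda^{O(b)}$ and its set $V$ can be computed in $\Lambda^{O(b)}$ time.*

*Proof.* First consider any maps on $\{0,1\}^e$ of height at most $h$. By dynamic programming over the $\ell$ blocks, we can list all attainable combinations of a value and a flag indicating orthogonality. This takes $(2^e\ell h)^{O(1)}$ time. It tells us whether the maps form a code, and it yields $V$.

Let $e=\max\{1,\lfloor\frac12\log b\rfloor\}$. Then $e\le b$, $e2^e\le4b$, and $b\le4^{e+1}$. Let $h=\Lambda^{Ke}$. There are $(h+1)^{2\omega2^e}=\Lambda^{O(b)}$ pairs of maps on $\{0,1\}^e$ of height at most $h$. We test them all, and by Lemma 3 we find an $(\ell,e)$-code $(\alpha',\beta')$. Its values are at most $R=\omega\ell h^2$.

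Let $g=\lceil b/e\rceil$, and let $\pi_1,\dots,\pi_g$ be the first $g$ primes above $R$. They are among the first $R+g$ primes, so each is at most $(R+g)^{O(1)}=\Lambda^{O(e)}$. As $eg\le2b$, their product is $\Lambda^{O(b)}$.

Pad $v\in\{0,1\}^b$ with zeros and cut it into pieces $v^{(1)},\dots,v^{(g)}\in\{0,1\}^e$. Define $\alpha(v)$ and $\beta(v)$ coordinatewise as the least nonnegative solutions of
$$\alpha(v)\equiv\alpha'(v^{(j)}),\qquad\beta(v)\equiv\beta'(v^{(j)})\pmod{\pi_j}\qquad(j\in[g]).$$

Modulo $\pi_j$, the number $\mathrm{val}(x,x')$ equals the value of $(\alpha',\beta')$ on the $j$-th pieces of the blocks. That value lies in $\{0,\dots,R\}$, so it is determined by $\mathrm{val}(x,x')$. It determines in turn whether the $j$-th pieces are orthogonal. The pair $x,x'$ is orthogonal exactly if this holds for every $j$. Thus $(\alpha,\beta)$ is a code. The dynamic program computes its set $V$ within the claimed time. ∎

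*Proof of Theorem 1(b).* Given a formula with parameter $p$, set $\ell=\max\{\ell_0,p^4\}$ and $b=2\lceil N/\ell\rceil$. Since $N\le\ell^{1/4}\log M$, we have
$$b\log\Lambda\le2\log\Lambda+O\Big(\frac{N\log\ell}{\sqrt\ell}\Big)=2\log\Lambda+O(\log M),$$
with absolute constants. So Lemma 4 provides a code $(\alpha,\beta)$ and its set $V$ in time $f(p)M^{O(1)}$, and the height obeys a bound of the same form.

After adding unused variables, split the variables into $\ell$ blocks of size $b/2$. For each block, index the coordinates of $\{0,1\}^b$ by its $b$ literals. For an assignment $\sigma_i$ to block $i$, let $x(\sigma_i)$ mark the false literals. For a term $T$, let $x_i'(T)$ mark the literals of $T$ in block $i$. Then
$$(\sigma_1,\dots,\sigma_\ell)\text{ satisfies }T\iff\sum_{i=1}^\ell\big\langle\alpha(x(\sigma_i)),\beta(x_i'(T))\big\rangle\in V.\tag{1}$$

We build an instance of Equation Hitting with $r=\omega\ell$ unknowns, grouped into vectors $Y^{(1)},\dots,Y^{(\ell)}$ of length $\omega$. Both $B$ and $H$ equal the height of the code. There are two kinds of families.

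- The family of block $i$ contains the system $Y^{(i)}=\alpha(x(\sigma_i))$ for each assignment $\sigma_i$ to that block.
- The family of a clause contains the one-equation system $\sum_i\langle\beta(x_i'(T)),Y^{(i)}\rangle=z$ for each term $T$ of the clause and each $z\in V$.

All right-hand sides lie in $\{0,\dots,rHB\}$. A point solves a system from every block family exactly if it equals $(\alpha(x(\sigma_i)))_{i\in[\ell]}$ for some assignment $\sigma$. By (1), such a point solves a system from the family of a clause exactly if $\sigma$ satisfies that clause. So the instance is equivalent to the formula.

The number of systems is at most $\ell2^{b/2}+M|V|$. Lemmas 2 and 1 now give an equivalent instance of Egalitarian Score. Its $\binom{r+2}2+1$ agents depend in number only on $p$. Its unary encoding is computable in $f'(p)M^{O(1)}$ time for a computable function $f'$. ∎

**Small Utilities.** For the last part, we shrink the numbers at the price of more agents.

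**Lemma 5.** *Let all entries in $L_1,\dots,L_\tau\subseteq\mathbb Z^d$ have absolute value at most $\Delta\ge1$, and let $h\ge1$ be an integer. In time polynomial in $h$ and the input length, one can construct lists in $\mathbb Z^{dh}$ with entries of absolute value at most $2\Delta^{1/h}$ that have a zero-sum selection if and only if the given lists do.*

*Proof.* Let $R$ be the least positive integer with $R^h>\Delta$. Then $2\le R\le2\Delta^{1/h}$. Write each entry as $v=\sum_{j=0}^{h-1}v_jR^j$ with $|v_j|<R$, and replace it by these $h$ digits. Let $\mathbf e_{i,j}$ be the unit vector for digit $j$ of coordinate $i$. For each $i\in[d]$ and $0\le j\le h-2$, add $\tau$ copies of the *carry list*
$$\{0,\ \pm(R\,\mathbf e_{i,j}-\mathbf e_{i,j+1})\}.$$

The linear map that evaluates digits in base $R$ sends all carry vectors to zero. So a zero-sum selection from the new lists gives one from the old lists.

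Conversely, take a zero-sum selection from the old lists and fix a coordinate $i$. Its digit sums $s_j$ satisfy $|s_j|\le\tau(R-1)$ and $\sum_js_jR^j=0$. Hence
$$c_j=R^{-j-1}\sum_{j'\le j}s_{j'}R^{j'}$$
is an integer with $|c_j|<\tau$, and $c_{h-1}=0$. With $c_{-1}=0$, we have $s_j=Rc_j-c_{j-1}$. Let the carry lists for $(i,j)$ contribute $-c_j(R\,\mathbf e_{i,j}-\mathbf e_{i,j+1})$ in total. This cancels all digit sums. ∎

*Proof of Theorem 1(c).* Let the algorithm run in $f(n)\,u_{\max}^{n/\iota(n)}|I|^{O(1)}$ time. The proofs of (a) and (b) turn Hitting Set and Mini Depth-3 SAT into zero-sum instances. Their dimension $d$ depends only on the parameter. Their size and their entry bound $\Delta$ are at most a function of the parameter times a polynomial in the input length.

Compute the least $h\geq1$ with $\iota(dh+1)\ge d+1$. It depends only on $d$. Apply Lemma 5 and then Lemma 1. The resulting election has $n=dh+1$ agents and $u_{\max}\le4dh\Delta^{1/h}$. As $n/\iota(n)\le h$, we get
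$$u_{\max}^{n/\iota(n)}\le(4dh)^h\Delta .$$
So both problems are in FPT. The last assertion follows from Observation 1. ∎

## 5 A Fixed Number of Agents

For fixed $n$, the problem is solvable in pseudopolynomial time. Part (a) below is the standard dynamic program, included for comparison.

**Theorem 2.** *Fix $n\ge2$, and let utilities be encoded in binary.*

*(a) A winning sequence can be found in $(\mathrm{opt}+1)^{n-1}|I|^{O(1)}$ time.*

*(b) Suppose that, for some $0<\varepsilon\le1$, a winning sequence can be found in $(\mathrm{opt}+1)^{n-1-\varepsilon}|I|^{O(1)}$ time whenever the utilities are level-independent and all $k_t=1$. Then there is a $\delta>0$ such that depth-three satisfiability is decidable*

- *in $2^{(1-\delta)N}(MN^w)^{O(1)}$ time if all terms have at most $w$ literals, where $w\ge1$ is arbitrary, and*
- *in $2^{(1-\delta)N}M^{O(\log N)}$ time in general.*

*Proof.* (a) To decide whether $\mathrm{opt}\ge\theta$, process the candidates one at a time, level by level. A state records the number of candidates chosen on the current level and the scores of the first $n-1$ agents, truncated at $\theta$. For each state, store the best score of the last agent. This takes $(\theta+1)^{n-1}|I|^{O(1)}$ time. Doubling followed by binary search only tests values $\theta\le2\,\mathrm{opt}+1$, and backtracking gives a winning sequence.

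(b) Let $c\geq 1$ be the exponent of $|I|$ in the assumed algorithm. Put $h=\lceil(2n+c)/\varepsilon\rceil$ and $r=(n-1)h$, so that
$$(h+2)(n-1-\varepsilon)+c\le r-1.\tag{2}$$
Hidden constants below may depend on $n$, $\varepsilon$, and $c$, but not on $w$. We first treat formulas whose terms have at most $w$ literals. We write $Z=MN^w$ and may assume that $N$ is large.

*Encoding assignments.* Let $b=\lceil2\log N\rceil$ and $g=\lceil N/(rb)\rceil$. After adding unused variables, split the variables into $r$ groups, each made of $g$ *cells* of $b$ variables. By the prime number theorem, we can give the cells $\gamma$ pairwise distinct primes $\pi_\gamma\in(2^b,2^{b+1})$. Set
$$B=2^{(b+1)g}=2^{N/r+O(N/\log N)},\qquad H=2^{(b+1)w}=N^{O(w)}.$$
A point $y\in\{0,\dots,B\}^r$ *encodes* the assignment in which each cell $\gamma$ of group $i$ receives the $b$ lowest bits of $y_i\bmod\pi_\gamma$. By the Chinese remainder theorem, every assignment is encoded by some point.

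*Encoding terms.* A term $T$ meets a set $S$ of at most $w$ cells. For each $i\in[r]$, choose $0\le a_i<\prod_{\gamma\in S}\pi_\gamma\le H$ such that, for all $\gamma\in S$,
$$a_i\equiv\begin{cases}1&\text{if $\gamma$ lies in group $i$}\\0&\text{otherwise}\end{cases}\pmod{\pi_\gamma}.$$
Then $\langle a,y\rangle\equiv y_i\pmod{\pi_\gamma}$ whenever $\gamma\in S$ lies in group $i$. Call $z\in\{0,\dots,rHB\}$ *good for $T$* if $T$ becomes true when each $\gamma\in S$ receives the $b$ lowest bits of $z\bmod\pi_\gamma$. The assignment encoded by $y$ satisfies $T$ exactly if $\langle a,y\rangle$ is good for $T$.

For each clause, form the family of all one-equation systems $\langle a,Y\rangle=z$, where $a$ belongs to a term $T$ of the clause and $z$ is good for $T$. This instance of Equation Hitting is equivalent to the formula and has at most $M(rHB+1)$ systems. Lemma 2 turns it into $\tau\le Z^{O(1)}$ lists, with $W\le Z^{O(1)}$ and at most $Z^{O(1)}B$ polynomials in total.

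*Packing coefficients.* Divide the monomials into $n-1$ bundles. Each bundle receives $h$ of the $r$ linear monomials. The first bundle also receives the constant monomial and all quadratic monomials. For a monomial $\mu$ of degree $e$, let
$$R_\mu=2\tau r^2WB^{2-e}+1 .$$
By Lemma 2, the coefficient of $\mu$ in the sum of any selection has absolute value below $R_\mu$.

For a bundle $\mu_1,\dots,\mu_l$, replace the coefficients $c_1,\dots,c_l$ of a polynomial by the single integer
$$\sum_{j=1}^lc_jR_{\mu_1}\cdots R_{\mu_{j-1}} .$$
This map is linear. If it sends the sum of a selection to zero, then all $c_j$ of that sum vanish. Otherwise, the first nonzero $c_j$ would be divisible by $R_{\mu_j}$, although $|c_j|<R_{\mu_j}$.

We thus obtain equivalent lists in $\mathbb Z^{n-1}$. The entries for a bundle are bounded in absolute value by $\prod_jR_{\mu_j}\le Z^{O(1)}B^{h+2}$, because the constantly many quadratic monomials contribute no factor $B$.

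*Running time.* Lemma 1 gives an election with $n$ agents and $\mathrm{opt}+1\le Z^{O(1)}B^{h+2}$. Its encoding length and construction time are at most $Z^{O(1)}B$. By (2), the assumed algorithm decides the formula in time
$$Z^{O(1)}B^{r-1}=Z^{O(1)}\,2^{(1-1/r)N+O(N/\log N)}.$$
This proves the first bound with $\delta=1/(2r)$.

*Long terms.* For an arbitrary formula, we branch in the manner of Schuler [14]. Remove contradictory terms and repeated literals, and let $w=\lceil2\log(M+1)\rceil$. While some term $T$ has more than $w$ literals, let $T'$ consist of $w$ of them and branch in two ways:

- In the *false branch*, delete $T$ and add the clause $\neg T'$, whose terms are single literals.
- In the *true branch*, fix the $w$ variables of $T'$ so that $T'$ holds, and simplify.

The formula is satisfiable exactly if one of the two branches is.

Each false branch deletes an original term, so a root-to-leaf path has at most $M$ false branches. A leaf is determined by the numbers of false branches that precede its true branches. Hence at most $(M+1)^j$ leaves have exactly $j$ true branches. Each of them has at most $N-jw$ variables, size $M^{O(1)}$, and terms of at most $w$ literals.

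Since $2^{(1-\delta)w}\ge2^{w/2}\ge M+1$, applying the first bound to all leaves takes time
$$\sum_{0\le j\le N/w}(M+1)^j\,2^{(1-\delta)(N-jw)}(MN^w)^{O(1)}\le2^{(1-\delta)N}M^{O(\log N)} .\qquad∎$$

## 6 Epilogue

The reductions above let many levels check their constraints against one common point, while only few agents keep count. We draw the following conclusions.

- With unary utilities and parameter $n$, Egalitarian Score lies outside W[1] unless $\mathrm W[1]=\mathrm W[2]$. Placing it in W[2] would also place Mini Depth-3 SAT there.
- With binary-encoded utilities, lowering the exponent $n-1$ for a single fixed $n\ge2$ would give an exponential speedup over exhaustive search for all depth-three formulas of size $2^{o(N/\log N)}$.
- The lexicographic rule and the two egalitarian sum rules of [4] only return winners of $\mathcal R_{\rm A}$. All our lower bounds therefore apply to finding their winners as well.

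Two questions remain open. First, we have not determined the exact parameterized class of Egalitarian Score, and we do not know whether it is W[3]-hard. Second, our reductions use many levels with many candidates each. We do not know whether W[2]-hardness in $n$ persists, with unary utilities, for a single level or for a constant number of candidates per level.
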